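\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of the minimax theorem for\\ bicausal robust Kalman filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han showed that the minimax filtering update over a bicausal Wasserstein ball of Gaussian models is an ordinary Kalman update, with covariances that solve a finite-dimensional program. We prove this theorem in full, including the formula for the bicausal distance, from two inequalities. The scalar Cauchy--Schwarz inequality gives the distance, and with it the convexity and compactness of the ball. A comparison along a line segment, following Verd\'u and Poor, gives the saddle point. The proof invokes no minimax theorem, dynamic programming principle, Gaussian transport formula, or operator monotonicity.
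\\[2ex]
\noindent\textbf{Keywords}: Robust Kalman filtering, bicausal optimal transport, saddle point.
\end{abstract}

\section{Introduction}
A Kalman filter computes its gain from covariance matrices that are seldom known exactly. One remedy is to minimize the largest mean square error over a set of plausible models. Such sets have been described by constraints on second-order statistics \cite{VPobs}, by divergences \cite{LN,Zorzi}, and by the Wasserstein distance \cite{SNKM,NSKM,KHMH}. Han \cite{Han} uses bicausal optimal transport \cite{Lassalle,BBLZ}, in which a transport plan may not look ahead in time. His main result \cite[Theorem 3.1]{Han} reduces the robust problem to a maximization over three covariance matrices and identifies the robust estimator as the Kalman update at a maximizer.

The proof in \cite{Han} rests on four outside results. The bicausal distance is computed from the dynamic programming principle \cite{BBLZ} and the Gaussian transport formula \cite{GS}. The ball is convex by operator monotonicity of the square root. Sion's theorem \cite{Sion} then exchanges the infimum and the supremum. Related filtering results \cite{SNKM,NSKM,KHMH} also combine a transport formula with a minimax theorem. The closest later work is by Acciaio, Hou, and Kolleck \cite{AHK}, who treat a full-horizon problem with non-Gaussian alternatives. They build on the adapted distance between general Gaussian processes \cite{GW24,AHP,ABGHP,GW26}, decompose it using Cholesky factors, and apply an abstract saddle point result.

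This paper proves Han's theorem without any of these tools. Given an orthonormal basis, the Cauchy--Schwarz inequality in each coordinate bounds the cost of every bicausal plan from below. One linear plan attains the best of these bounds. Each bound is an affine function of the covariances minus a sum of \emph{scalar} square roots of linear functions. Hence the computation of the distance also shows that the ball is convex and compact. A least favorable model therefore exists, and a one-line comparison shows that its Kalman update is minimax.

The ingredients have earlier sources. The comparison along a segment is the method of Verd\'u and Poor \cite{VP}, in the tradition of Huber \cite{Huber}. Coordinatewise lower bounds for the Wasserstein distance appear in \cite{CMT}, and the linear plan is the classical Gaussian one \cite{OP}. Writing a trace function as an extremum over bases is a standard use of Peierls' inequality \cite{Carlen}. The fact that bicausal plans preserve martingale differences is exploited in \cite{JL,GW26}. Our contribution is the short route to the theorem obtained by combining these ideas. Each is proved below in the form needed.

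Section \ref{sec:form} sets up the model and states the distance formula. Section \ref{sec:convex} states the theorem and compares the proofs. Appendix \ref{sec:proofs} contains the arguments.

For symmetric matrices, $X \succeq Y$ means that $X-Y$ is positive semi-definite, and $\sqrt{X}$ is the positive semi-definite root of $X \succeq 0$. We write $\tr[X]$ for the trace, $\diag(X,Y)$ for a block diagonal matrix, and $(a;b)$ for vertical stacking.

\section{Problem formulation}\label{sec:form}
\subsection{Kalman filter}
Fix a time $t$. All distributions are conditional on the past measurements $y_{1:t-1}$. The state matrix $A \in \R^{n\times n}$, the observation matrix $C \in \R^{m \times n}$, and the previous estimate $\hat{x} \in \R^n$ are given, and we drop their time indices. A triple $\theta = (\bar{Q}, \bar{R}, \bar{\Sigma})$ of positive semi-definite matrices defines a law $\p_\theta$ of $(x_{t-1}, x_t, y_t)$ through
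\begin{equation}\label{eq:model}
	x_t = A x_{t-1} + w_t, \qquad y_t = C x_t + v_t,
\end{equation}
where $x_{t-1} \sim N(\hat{x}, \bar{\Sigma})$, $w_t \sim N(0, \bar{Q})$, and $v_t \sim N(0, \bar{R})$ are independent. Let $\cL$ be the set of measurable maps $f : \R^m \to \R^n$. The risk of $f \in \cL$ is
\begin{equation*}
	J(f, \theta) := \E_\theta \| x_t - f(y_t) \|^2 \in [0, \infty].
\end{equation*}
We record the two steps of the filter when $\bar{R}$ is positive definite.
\begin{enumerate}
	\item \textbf{Prediction.} Put $P := A \bar{\Sigma} A^\top + \bar{Q}$, $M := CP$, and $K := C P C^\top + \bar{R}$. Then
	\begin{equation}\label{eq:predict}
		\begin{pmatrix} x_t \\ y_t \end{pmatrix} \sim N\left( \begin{pmatrix} A\hat{x} \\ CA\hat{x} \end{pmatrix}, \begin{pmatrix} P & M^\top \\ M & K \end{pmatrix} \right).
	\end{equation}
	For a gain $G \in \R^{n \times m}$, the estimator $f_G(y) := A\hat{x} + G(y - CA\hat{x})$ thus has risk
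	\begin{equation}\label{eq:linear}
		J(f_G, \theta) = \tr[ P - 2GM + G K G^\top ],
	\end{equation}
	which is linear in $\theta$ and continuous in $G$.

	\item \textbf{Update.} The Kalman gain is $G(\theta) := M^\top K^{-1}$. The residual $x_t - f_{G(\theta)}(y_t)$ is centered and uncorrelated with $y_t$. By joint normality it is independent of $y_t$, so
	\begin{equation}\label{eq:update}
		\p_\theta(x_t \mid y_t) = N\big( f_{G(\theta)}(y_t), \, P - M^\top K^{-1} M \big).
	\end{equation}
	Put $F(\theta) := \tr[P] - \tr[M M^\top K^{-1}]$. Conditioning on $y_t$ gives, for every $f \in \cL$,
	\begin{equation}\label{eq:mmse}
		J(f, \theta) = F(\theta) + \E_\theta \| f(y_t) - f_{G(\theta)}(y_t) \|^2 .
	\end{equation}
\end{enumerate}

\subsection{Distributionally robust framework}
The nominal law $\p$ corresponds to a triple $(Q, R, \Sigma)$ of positive definite matrices. A transport plan is a joint law of $(x_{t-1}, x_t, y_t) \sim \p$ and $(\bar{x}_{t-1}, \bar{x}_t, \bar{y}_t) \sim \p_\theta$. It is \emph{bicausal} if the conditional independence relations
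\begin{equation}\label{eq:bicausal}
	\bar{x}_{t-1} \perp (x_t, y_t) \mid x_{t-1} \qquad \text{and} \qquad x_{t-1} \perp (\bar{x}_t, \bar{y}_t) \mid \bar{x}_{t-1}
\end{equation}
hold. This is the definition in \cite{Han}, with the common observed past suppressed. The bicausal distance $\cW_{bc}(\p, \p_\theta)$ is the infimum of $\E[c]$ over such plans, where
\begin{equation*}
	c := \| x_{t-1} - \bar{x}_{t-1} \|^2 + \| x_t - \bar{x}_t \|^2 + \| y_t - \bar{y}_t \|^2 .
\end{equation*}

Fix a radius $\varepsilon > 0$ and a threshold $\delta > 0$ small enough that $R \succeq \delta I_m$. The robust problem is
\begin{equation}\label{eq:minimax}
	\inf_{f \in \cL} \, \sup_{\theta \in \Theta} J(f, \theta), \qquad
	\Theta := \big\{ \theta : \cW_{bc}(\p, \p_\theta) \leq \varepsilon, \; \bar{Q} \succeq 0, \; \bar{R} \succeq \delta I_m, \; \bar{\Sigma} \succeq 0 \big\}.
\end{equation}
The matrices $\bar{Q}$ and $\bar{\Sigma}$ may be singular. The nominal triple belongs to $\Theta$, since the identity plan is bicausal and has zero cost.

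\subsection{Bicausal optimal transport}
Let $B := (A; CA)$ and $H := I_n + B^\top B$, and write
\begin{equation*}
	\sigma^2 := \begin{pmatrix} Q & Q C^\top \\ CQ & CQC^\top + R \end{pmatrix}, \qquad
	\bar{\sigma}^2 := \begin{pmatrix} \bar{Q} & \bar{Q} C^\top \\ C\bar{Q} & C\bar{Q}C^\top + \bar{R} \end{pmatrix}, \qquad \sigma := \sqrt{\sigma^2}.
\end{equation*}
The constraint function in Han's theorem is
\begin{equation*}
	w(\theta) := \tr\Big[ \sigma^2 + \bar{\sigma}^2 - 2 \sqrt{\sigma \bar{\sigma}^2 \sigma} \Big] + \tr\Big[ H\Sigma + H\bar{\Sigma} - 2 \sqrt{\sqrt{\Sigma} H \bar{\Sigma} H \sqrt{\Sigma}} \Big].
\end{equation*}
We treat its two terms together by means of the block diagonal matrices
\begin{equation*}
	S := \diag(\Sigma, \sigma^2), \quad \bar{S} := \diag(\bar{\Sigma}, \bar{\sigma}^2), \quad D := \diag(H, I_{n+m}), \quad V := \sqrt{S} D \bar{S} D \sqrt{S}.
\end{equation*}
Here $S$ and $D$ are fixed and positive definite, while $\bar{S}$ and $V$ are positive semi-definite and linear in $\theta$. In this notation,
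\begin{equation}\label{eq:w}
	w(\theta) = \tr[D(S + \bar{S})] - 2 \tr\big[\sqrt{V}\big].
\end{equation}
For an orthonormal basis $e = (e_i)$ of $\R^{2n+m}$, define its scalar counterpart
\begin{equation}\label{eq:ell}
	\ell_e(\theta) := \tr[D(S + \bar{S})] - 2 \sum_i \sqrt{e_i^\top V e_i}.
\end{equation}

\begin{lemma}\label{lem:distance}
	For every triple $\theta$ of positive semi-definite matrices,
	\begin{equation}\label{eq:distance}
		\cW_{bc}(\p, \p_\theta) = w(\theta) = \max_e \ell_e(\theta).
	\end{equation}
	Consequently, $\Theta$ is convex and compact.
\end{lemma}

The first equality is \cite[Lemma 2.2]{Han}. We prove both equalities at once.

\section{Convex reformulation}\label{sec:convex}
\subsection{Minimax theorem}
The following is \cite[Theorem 3.1]{Han}. We make explicit that the maximum is attained, that the solution is a saddle point, and that the estimator is unique.

\begin{theorem}\label{thm:main}
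	The robust problem \eqref{eq:minimax} has the same value as
	\begin{equation}\label{eq:program}
		\max_{\theta} \; F(\theta) \quad \text{s.t.} \quad w(\theta) \leq \varepsilon, \; \bar{Q} \succeq 0, \; \bar{R} \succeq \delta I_m, \; \bar{\Sigma} \succeq 0,
	\end{equation}
	and this maximum is attained. Let $\theta_* = (Q_*, R_*, \Sigma_*)$ be any maximizer, with associated matrices $M_*$ and $K_*$, and put
	\begin{equation}\label{eq:estimator}
		f_*(y) := A\hat{x} + M_*^\top K_*^{-1} (y - CA\hat{x}).
	\end{equation}
	Then
	\begin{equation}\label{eq:saddle}
		J(f_*, \theta) \leq F(\theta_*) \leq J(f, \theta_*) \qquad \text{for all } \theta \in \Theta \text{ and } f \in \cL.
	\end{equation}
	In particular, $f_*$ solves \eqref{eq:minimax}, and every solution equals $f_*$ almost everywhere. The law $\p_{\theta_*}$ is a worst-case distribution, whose prediction and update are \eqref{eq:predict} and \eqref{eq:update} evaluated at $\theta_*$.
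\end{theorem}

The next statement is not needed for the theorem. Its first part is \cite[Lemma 3.2]{Han}, proved there by computing the Hessian of $F$. Its second part is the analogue of a uniqueness result in \cite{AHK}.

\begin{corollary}\label{cor:convex}
	Problem \eqref{eq:program} maximizes a concave function over a convex set. Its maximizer is unique.
\end{corollary}

\subsection{Comparison with the original proof}
Table \ref{tab:compare} lists what replaces each step of \cite{Han}. Apart from basic properties of Gaussian vectors and conditional expectations, our proof needs only the spectral theorem, the Cauchy--Schwarz inequality, and the existence of maxima on compact sets.

\begin{table}[h]
	\small
	\centering
	\begin{tabular}{lll}
		\hline
		Step & Proof in \cite{Han} & Present proof \\
		\hline
		Use of bicausality & Dynamic programming principle & One cross term has mean zero \\
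		Value of the distance & Gaussian transport formula, twice & Inequality \eqref{eq:CS} and a linear plan \\
		Convexity of the ball & Operator monotonicity & Read off from \eqref{eq:distance} \\
		Compactness of the ball & Left to the reader & Read off from \eqref{eq:distance} \\
		Minimax equality & Sion's theorem & Inequality \eqref{eq:segment} \\
		Concavity of $F$ & Hessian computation & Minimum of linear functions \\
		\hline
	\end{tabular}
	\caption{Ingredients of the two proofs}\label{tab:compare}
\end{table}

The direct argument saves one further step. A minimax equality alone does not make a best response to a least favorable model minimax. For the payoff $g\theta$ on $[-1,1]^2$, every $g$ is a best response to $\theta_* = 0$, but only $g = 0$ is minimax. To pass from Sion's theorem to \eqref{eq:estimator}, one therefore needs an additional argument, for example that the outer infimum is attained and the best response is unique. We bound the risk of $f_*$ directly, and the minimax equality follows.

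\appendix
\section{Proofs of results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:distance}}
\begin{proof}
	Make the invertible change of variables $z := x_{t-1} - \hat{x}$, $\eta := (x_t; y_t) - B x_{t-1}$, and do the same for the barred variables. By \eqref{eq:model}, $\xi := (z; \eta) \sim N(0, S)$ and $\bar{\xi} := (\bar{z}; \bar{\eta}) \sim N(0, \bar{S})$. The cost becomes
	\begin{equation*}
		c = (\xi - \bar{\xi})^\top D (\xi - \bar{\xi}) + 2 (\eta - \bar{\eta})^\top B (z - \bar{z}).
	\end{equation*}
	Under a bicausal plan, \eqref{eq:bicausal} gives $\E[\eta \mid z, \bar{z}] = \E[\eta \mid z] = 0$ and likewise $\E[\bar{\eta} \mid z, \bar{z}] = 0$. Hence the last term has mean zero. The vectors $u := S^{-1/2} \xi$ and $\bar{u} := \sqrt{S} D \bar{\xi}$ have covariances $I$ and $V$, and $u^\top \bar{u} = \xi^\top D \bar{\xi}$. For any orthonormal basis $e$, the Cauchy--Schwarz inequality yields
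	\begin{equation}\label{eq:CS}
		\E[c] = \tr[D(S + \bar{S})] - 2 \sum_i \E\big[ (e_i^\top u)(e_i^\top \bar{u}) \big] \geq \ell_e(\theta).
	\end{equation}

	Now take the plan with $\bar{u} = \sqrt{V} u$, that is, $\bar{\xi} = D^{-1} S^{-1/2} \sqrt{V} S^{-1/2} \xi$. This vector has law $N(0, \bar{S})$ by the definition of $V$. All the matrices are block diagonal, so $(z, \bar{z})$ is independent of $(\eta, \bar{\eta})$ and the plan is bicausal. Its expected cost is $w(\theta)$, because $\E[u^\top \bar{u}] = \tr[\sqrt{V}]$. Therefore
	\begin{equation*}
		\ell_e(\theta) \leq \cW_{bc}(\p, \p_\theta) \leq w(\theta) \quad \text{for every } e.
	\end{equation*}
	The two ends agree when $e$ is an eigenbasis of $V$, which proves \eqref{eq:distance}.

	Each $\ell_e$ is continuous and convex, since $\bar{S}$ and $V$ are linear in $\theta$ and the scalar square root is concave. By \eqref{eq:distance}, $\Theta$ is thus an intersection of closed convex sets. Finally, $\tau := \tr[\bar{Q}] + \tr[\bar{R}] + \tr[\bar{\Sigma}]$ bounds every entry of $\theta$ in absolute value, and $\tr[D\bar{S}] \geq \tr[\bar{S}] \geq \tau$. For a fixed $e$, this gives $\ell_e(\theta) \geq \tau - \kappa \sqrt{\tau}$ with $\kappa$ independent of $\theta$. Hence $\Theta$ is bounded.
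\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
	By Lemma \ref{lem:distance}, the feasible set of \eqref{eq:program} is the nonempty convex compact set $\Theta$. On it $K \succeq \delta I_m$, so $F$ and the Kalman gain are continuous. In particular, $F$ attains its maximum.

	Let $\theta_*$ be any maximizer and let $\theta \in \Theta$. For $0 < s \leq 1$, put $\theta_s := (1-s)\theta_* + s\theta \in \Theta$, and let $f_s := f_{G(\theta_s)}$ be its Kalman estimator. By \eqref{eq:mmse} and the linearity in \eqref{eq:linear},
	\begin{equation}\label{eq:segment}
		F(\theta_*) \geq F(\theta_s) = (1-s) J(f_s, \theta_*) + s J(f_s, \theta) \geq (1-s) F(\theta_*) + s J(f_s, \theta).
	\end{equation}
	Thus $J(f_s, \theta) \leq F(\theta_*)$. As $s \downarrow 0$, we have $G(\theta_s) \to G(\theta_*)$, so $J(f_*, \theta) \leq F(\theta_*)$. This is the first inequality in \eqref{eq:saddle}, and the second follows from \eqref{eq:mmse}.

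	By \eqref{eq:saddle}, every estimator has risk at least $F(\theta_*)$ under $\p_{\theta_*}$, while $f_*$ has risk at most $F(\theta_*)$ throughout $\Theta$. Hence \eqref{eq:minimax} has value $F(\theta_*)$, the estimator $f_*$ attains it, and $\p_{\theta_*}$ is a worst case. Any other solution $f$ satisfies $J(f, \theta_*) \leq F(\theta_*)$. By \eqref{eq:mmse}, it equals $f_*$ almost everywhere, since $y_t$ has a positive density under $\p_{\theta_*}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:convex}}
\begin{proof}
	By \eqref{eq:linear} and \eqref{eq:mmse}, $F = \min_G J(f_G, \cdot)$ is a minimum of linear functions, hence concave. The feasible set is convex by Lemma \ref{lem:distance}.

	For uniqueness, let $\theta_1$ and $\theta_2$ be maximizers, with matrices $V_1$ and $V_2$. Their midpoint $\theta$ is a maximizer too, and $F(\theta) \geq F(Q, R, \Sigma) > 0$. We must have $w(\theta) = \varepsilon$. Otherwise $\lambda\theta$ would be feasible for some $\lambda > 1$, with $F(\lambda\theta) = \lambda F(\theta) > F(\theta)$. Choose $e$ with $\ell_e(\theta) = w(\theta)$. Then
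	\begin{equation*}
		2\varepsilon = 2\ell_e(\theta) \leq \ell_e(\theta_1) + \ell_e(\theta_2) \leq w(\theta_1) + w(\theta_2) \leq 2\varepsilon,
	\end{equation*}
	so equality holds throughout. Equality in the first inequality gives $e_i^\top V_1 e_i = e_i^\top V_2 e_i$ for all $i$, by strict concavity of the square root. Equality in the second gives $\sum_i \| \sqrt{V_j} e_i \| = \sum_i e_i^\top \sqrt{V_j} e_i$ for $j = 1, 2$, so each $\sqrt{V_j} e_i$ is a multiple of $e_i$. Thus $V_1$ and $V_2$ are diagonal in the basis $e$ and have the same diagonal. Since $V$ determines $\bar{S}$ and $\bar{S}$ determines the triple, $\theta_1 = \theta_2$.
\end{proof}

\end{document}
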